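\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\geo}{\mathrm{geo}}

\title{Spectral gaps and the transferability of\\ shallow graph convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when shallow graph convolutional neural networks, trained on the proximity graphs of two independent samples of $n$ points of a closed manifold, agree in the limit. Spectral convolution depends on a choice of Laplacian eigenbasis, and inside a multiple eigenspace this choice is made by the graph. For every non-affine Lipschitz activation, we prove that training is transferable if and only if each gap between consecutive graph eigenvalues of fixed index is much larger than $n^{-1/2}$. In particular, transferability fails on round spheres and on products of round circles. When the multiplicities come from symmetries, we identify the selected basis. It results from a competition between a Gaussian matrix with almost surely simple spectrum and a matrix built from the second fundamental form. This yields a flat torus in $\R^4$ on which training is transferable exactly when the neighborhood radius $h_n$ is much larger than $n^{-1/4}$. Finally, on every manifold, a window of individually reproducible eigenvectors with wavelengths much larger than $h_n$ contains only $o(\sqrt n)$ modes.
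\end{abstract}

\noindent{\small 2020 Mathematics Subject Classification: 68T07, 58J50, 60F05, 62R30.}

\section{Introduction}

Methods that learn from signals on a point cloud are often justified by supposing that the points are drawn from a smooth manifold. The proximity graph is then incidental, and the outcome of training should not depend on the sample from which it was built. Tengler, Brune and Iglesias \cite{TBI} formalize this for shallow graph convolutional neural networks (GCNNs). They write training as a convex problem over measures on the parameter space and study its $\Gamma$-limit, in which each neuron filters its input $u$ by
\begin{equation}\label{eq:conv}
b*_\Phi u=\sum_{k\ge1}\langle b,\phi_k\rangle\langle u,\phi_k\rangle\phi_k .
\end{equation}
Here $\Phi=(\phi_k)_k$ is an orthonormal eigenbasis of the Laplace--Beltrami operator.

Formula \eqref{eq:conv} has one free coefficient per eigenfunction. As soon as an eigenvalue is multiple, the manifold therefore carries a continuum of different convolutions. On the graph the eigenvalue typically splits, and a basis is singled out. \emph{Which convolution does the graph choose, and when do two samples choose the same one?} We answer the second question on every closed manifold of dimension at least two. We answer the first when the multiplicities come from symmetries, subject to a simplicity condition at large radii.

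\paragraph*{Roadmap of the approach.}
Near an eigenvalue $\lambda$, the graph Laplacian reduces to a small symmetric matrix. Exchanging one sample point changes this matrix through the pointwise bilinear form
\begin{equation}\label{eq:Q}
Q_\lambda(f,g)=2\,\nabla f\cdot\nabla g-\lambda fg ,
\end{equation}
so the matrix has Gaussian fluctuations of size $n^{-1/2}$. Two observations turn this into an exact criterion. First, if $f,g$ are eigenfunctions for $\lambda$, then
\[
\operatorname{div}(f^2\nabla g)=f\,Q_\lambda(f,g).
\]
This identity shows that the fluctuations couple \emph{every} orthogonal pair in the eigenspace. Second, the training problems determine the eigenbasis, so optimizing over infinitely many neurons cannot undo the choice made by the graph. A weighted form of the same identity holds uniformly in $\lambda$, and gives the result on growing spectral windows.

\paragraph*{Main results.}
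Theorem \ref{thm:gap} states that training is transferable if and only if
\[
\sqrt n\,\big(\lambda^{(n)}_{k+1}-\lambda^{(n)}_k\big)\to\infty\quad\text{in probability, for every }k,
\]
where $\lambda_k^{(n)}$ are the graph eigenvalues. Theorem \ref{thm:basis} describes the selected basis and the resulting, possibly random, limit of the trained outputs. It also shows that convergence to a single continuum problem, as stated in \cite{TBI}, needs an additional hypothesis in the presence of multiplicities. Theorem \ref{thm:window} bounds the number of reproducible eigenvectors by $o(\sqrt n)$, even when the spectrum is simple.

\paragraph*{Organization of the paper.}
Section \ref{sec:setup} fixes the setting, and Section \ref{sec:main} states and discusses the results. Section \ref{sec:spec} analyzes the graph Laplacian near one eigenvalue. Section \ref{sec:train} studies how training depends on the eigenbasis. The main theorems are proved in Section \ref{sec:proofs}.

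\paragraph*{Related works.}
Filters with one coefficient per eigenvector go back to \cite{BZSL}. The ambiguity of eigenbases is a known concern, which motivates basis-invariant architectures \cite{Lim}. Filters that are regular functions of the Laplacian avoid it and are transferable \cite{Lev}. For methods using individual eigenvectors, \cite{TBI} and \cite{PV} give sufficient conditions in terms of gaps of the manifold. We are not aware of an earlier necessary and sufficient condition.

Quantitative spectral convergence is developed in \cite{BIK,GGHS}; see also the recent stability bounds in \cite{Div}. The work closest to our spectral analysis is that of Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS}. They prove a central limit theorem for simple eigenvalues when $h_n\gg((\log n)^2/n)^{1/(m+4)}$, where $m$ is the dimension, and leave multiple eigenvalues open. The quantity $Q_\lambda(f,f)$ and the strategy of combining one-point perturbations with the Efron--Stein inequality come from their paper. Bae and Polonik \cite{BP} allow multiplicities for normalized Gaussian graphs. Their limit theorems concern sums over a multiplicity block, which do not see the basis inside it. Neither result reaches the scale $h_n\asymp n^{-1/4}$.

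Gaussian matrices are known to govern multiple eigenvalues of sample covariance matrices \cite{And} and of fixed kernel operators \cite{KG}. Lipschitz estimates on random geometric graphs appear in \cite{CGL,AV}; we prove the version we need by a compactness argument in the spirit of \cite{AL}. The passage from first-order splitting to generic simplicity is classical \cite{Alb,Uhl}. The proof of Theorem \ref{thm:window} uses Le Cam's idea of contiguous perturbations and a maximal function of Peetre type.

\section{Setup and notation}\label{sec:setup}

\subsection{Point clouds and graph Laplacians}

Let $\M\subset\R^d$ be a smooth closed connected submanifold of dimension $m\ge2$, with geodesic distance $d_\M$, second fundamental form $\II$ and volume measure $\mu$. We normalize $\mu(\M)=1$. A dilation multiplies both Laplacians by a common constant, and so changes only the Sobolev weights below, whose exact values play no role. Unlabelled norms and inner products are those of $L^2(\mu)$.

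The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and eigenspaces $E(\lambda)$. By unique continuation, a nonzero eigenfunction vanishes only on a null set. Let $\mathfrak B$ be the set of real orthonormal bases $\Phi=(\phi_k)_k$ with $\Delta\phi_k=\lambda_k\phi_k$. It is compact and metrizable for termwise convergence. Two bases are \emph{equivalent} if they agree up to signs and order.

Let $\eta\ge0$ be nonincreasing, supported in $[0,1]$ and Lipschitz on $[0,1]$, with $\eta(1/2)>0$ and $\int_{\R^m}\eta(|x|)\,dx=1$. Indicator kernels are allowed. Put $\sigma_\eta=\int_{\R^m} x_1^2\,\eta(|x|)\,dx$ and, for $h=h_n$,
\[
\kappa(x,y)=\frac{1}{\sigma_\eta h^{m+2}}\,\eta\Big(\frac{|x-y|}{h}\Big).
\]
For a cloud $X=(x_1,\dots,x_n)$, define $\langle u,v\rangle_X=\frac1n\sum_iu(x_i)v(x_i)$ and
\begin{align*}
\Delta_Xu(x_i)&=\frac2n\sum_j\kappa(x_i,x_j)\big(u(x_i)-u(x_j)\big),\\
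\Gamma_X(u,v)(x)&=\frac1n\sum_j\kappa(x,x_j)\big(u(x)-u(x_j)\big)\big(v(x)-v(x_j)\big),\\
\cE_X(u,v)&=\frac1n\sum_i\Gamma_X(u,v)(x_i)=\langle\Delta_Xu,v\rangle_X .
\end{align*}
These forms are extended bilinearly to complex functions, and we write $\cE_X(u)=\cE_X(u,u)$. The ordered eigenvalues of $\Delta_X$ are $\lambda_k^{(n)}$, with orthonormal eigenvectors $\phi_k^{(n)}$. Unless stated otherwise, the $x_i$ are independent with law $\mu$.

Let $\eps=\eps_n=A_0(\log n)^{p_m}n^{-1/m}$, where $p_2=3/4$ and $p_m=1/m$ for $m\ge3$. We assume throughout that the radii are \emph{admissible}:
\begin{equation}\label{eq:h}
h_n\to0,\qquad \frac{\eps_n\log n}{h_n}\to0 .
\end{equation}
This is the regime of \cite{TBI} up to one logarithm. Let $\Omega_n$ be the set of clouds of distinct points whose empirical measure is within $\infty$-Wasserstein distance $\eps_n$ of $\mu$. Let $T:\M\to X$ be an optimal transport map, so that $d_\M(x,Tx)\le\eps$ on $\Omega_n$. The extension $\bar u=u\circ T$ preserves inner products. Transport maps and eigenvectors are chosen measurably in $X$.

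The symbols $C$, $O(\cdot)$ and $o(\cdot)$ are uniform over $X\in\Omega_n$, while $O_P$ and $o_P$ are meant in probability. We use the following known facts.

\begin{prop}[{\cite[Thm.~2, Cor.~1, Lem.~14 and (4.7)]{GGHS}}]\label{prop:known}
For a suitable constant $A_0$ we have $\mathbb P(X\notin\Omega_n)\le Cn^{-3}$. For large $n$ and $X\in\Omega_n$:
\begin{enumerate}
\item[(i)] If $k_nh^m\to0$, then $\max_{2\le k\le k_n}|\lambda_k^{(n)}/\lambda_k-1|=o(1)$.
\item[(ii)] There are numbers $\delta_n\to0$ and a linear map $I_X$ from graph signals to $H^1(\M)$ with
\[
\|I_Xu-\bar u\|^2\le Ch^2\cE_X(u),\qquad\|\nabla I_Xu\|^2\le(1+\delta_n)\cE_X(u).
\]
\end{enumerate}
\end{prop}

\subsection{Shallow networks and their training}

We use the networks of \cite{TBI}. Fix a Lipschitz activation $\sigma:\R\to\R$ that is not affine, numbers $\alpha,\zeta>0$, and any cutoff $K(n)\le n$ with $K(n)\to\infty$. Let $\|a\|_{H^\alpha}^2=\sum_k(1+\sqrt{\lambda_k})^{2\alpha}\langle a,\phi_k\rangle^2$. The parameter space is the product of closed unit balls $\Theta=B_{H^\alpha}\times B_{L^2}\times B_{H^\alpha}$. For $\Phi\in\mathfrak B$, the neuron with parameter $\theta=(a,b,c)$ responds to $u\in L^2(\mu)$ by
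\[
\psi_\Phi(u,\theta)=\langle a,\sigma(b*_\Phi u+c)\rangle .
\]
Given data $(u_j,y_j)_{j=1}^l$ in $L^2(\mu)\times\R$, training minimizes
\begin{equation}\label{eq:erm}
\frac1l\sum_{j=1}^l\Big(\int_\Theta\psi_\Phi(u_j,\theta)\,d\rho(\theta)-y_j\Big)^2+\zeta\|\rho\|_{TV}
\end{equation}
over finite signed measures $\rho$. The graph objects $\Theta_n$, $*_n$ and $\psi_n$ are defined in the same way from $\langle\cdot,\cdot\rangle_X$ and $(\lambda_k^{(n)},\phi_k^{(n)})$, with $a,b,c$ restricted to the span of the first $K(n)$ eigenvectors. The graph inputs are the averages $\mathcal P_nu_j$ over the cells of $T$. We only use that $\|\overline{\mathcal P_nu}-u\|=o(1)$ for each $u$.

Minimizers need not be unique, but their vector of outputs on the training signals is. We denote it by $\hat y(\Phi)\in\R^l$ on the manifold and by $\hat y_n(X)$ on the graph. Explicitly, set
\[
H_\Phi(q)=\max_{\theta\in\Theta}\sum_jq_j\psi_\Phi(u_j,\theta),\qquad q\in\R^l .
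\]
The response vectors $(\psi_\Phi(u_j,\theta))_j$ form a compact symmetric set. The least total variation producing a given output vector is the gauge of its convex hull, so Moreau's decomposition gives
\begin{equation}\label{eq:moreau}
\hat y(\Phi)=y-\operatorname{proj}_{\{H_\Phi\le l\zeta/2\}}(y).
\end{equation}
The same formula holds on the graph, with the corresponding function $H_n$.

\subsection{Transferability and reproducibility}

\begin{defn}
Let $X,X'$ be independent samples of size $n$. Training is \emph{transferable} if $\hat y_n(X)-\hat y_n(X')\to0$ in probability for every finite data set. A sequence of indices $k_n$ is \emph{reproducible} if
\[
\min_\pm\big\|\bar\phi^{(n)}_{k_n}(X)\pm\bar\phi^{(n)}_{k_n}(X')\big\|\to0\quad\text{in probability.}
\]
\end{defn}

This notion of transferability asks for little. It compares graphs of equal size, and only on the training signals.

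\section{Main results and discussion}\label{sec:main}

\begin{thm}[Gap criterion]\label{thm:gap}
The following are equivalent.
\begin{enumerate}
\item[(a)] Training is transferable.
\item[(b)] Every fixed index $k$ is reproducible.
\item[(c)] For every fixed $k$, $\sqrt n\,(\lambda^{(n)}_{k+1}-\lambda^{(n)}_k)\to\infty$ in probability.
\end{enumerate}
If they fail, then (a) fails for a data set with two smooth signals.
\end{thm}

To describe the selected basis, we identify symmetric forms on $E(\lambda)$ with symmetric operators. Let $(G_\lambda)_\lambda$ be the jointly Gaussian centered forms with
\[
\E\big[G_\lambda(f,g)\,G_{\lambda'}(f',g')\big]=\operatorname{Cov}_\mu\big(Q_\lambda(f,g),Q_{\lambda'}(f',g')\big).
\]
Their law depends only on the Riemannian metric. The embedding enters through
\begin{equation}\label{eq:B}
B_\lambda(f,g)=c_\eta\int_\M\int_{S_x}|\II(v,v)|^2\,df(v)\,dg(v)\,dv\,d\mu(x),\qquad
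c_\eta=\frac{m+4}{24\sigma_\eta}\int_0^1\eta(s)s^{m+3}ds,
\end{equation}
where $S_x$ is the unit sphere of $T_x\M$.

\begin{thm}[The basis selected by the graph]\label{thm:basis}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\M$ has an isometry $\gamma$ with $\gamma^2\ne\mathrm{id}$. Then training is not transferable unless $nh_n^4\to\infty$. If $\gamma$ extends to a rigid motion of $\R^d$, then training is not transferable for any admissible radii.
\end{enumerate}
In (ii) and (iii), suppose that the isometry group of $\M$ acts irreducibly on each eigenspace.
\begin{enumerate}
\item[(ii)] Let $\sqrt n\,h_n^2\to\tau\in[0,\infty)$. Almost surely every $\tau B_\lambda+G_\lambda$ has simple spectrum. Let $\Phi$ be the random basis formed by their ordered eigenvectors. Then the $\bar\phi_k^{(n)}$ converge jointly in law to the $\phi_k$, modulo signs, and $\hat y_n\to\hat y(\Phi)$ in law for every data set. If the rigid motions preserving $\M$ already act irreducibly, this holds with $\tau=0$ for all admissible radii.
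\item[(iii)] Let $nh_n^4\to\infty$, and suppose that every $B_\lambda$ has simple spectrum. Then the same convergences hold in probability, with $\Phi$ the deterministic eigenbasis of the $B_\lambda$. In particular, training is transferable.
\end{enumerate}
\end{thm}

\begin{thm}[Size of the spectral window]\label{thm:window}
Let $2\le k_n=O(\sqrt n)$ and $k_nh_n^m\to0$. If $k_n$ and $k_n+1$ are reproducible, then
\[
\sqrt n\,\big(\lambda^{(n)}_{k_n+1}/\lambda^{(n)}_{k_n}-1\big)\to\infty\quad\text{in probability.}
\]
Consequently, if $K(n)h_n^m\to0$ and every sequence $k_n\le K(n)$ is reproducible, then
\[
K(n)=o(\sqrt n).
\]
\end{thm}

\subsection{The sphere and two isometric tori}

On a round sphere, Theorem \ref{thm:basis}(ii) applies for all admissible radii. For linear functions $f=p\cdot x$ and $g=q\cdot x$ on the unit sphere, $Q_m(f,g)=2p\cdot q-(m+2)fg$. By Proposition \ref{prop:matrix} below, the first $m+1$ nonconstant graph eigenvectors are therefore asymptotically proportional to the coordinates along the principal axes of the sample.

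The next example shows that the threshold $n^{-1/4}$ is attained and that transferability depends on the embedding. Let $\mathcal C$ be the plane curve of length $2\pi$ whose curvature $\chi>0$ satisfies
\[
\chi(s)^2=c\sum_{j\in\mathbb Z}2^{-|j|}e^{2ijs},\qquad\int_0^\pi\chi\,ds=\pi .
\]
The sum is a Poisson kernel, hence positive. The tangent reverses after length $\pi$, so $\mathcal C$ is closed and convex. For a transcendental $\vartheta>0$, consider the flat torus $\M=\mathcal C\times\vartheta^{-1}\mathcal C\subset\R^4$, which we rescale to unit volume after the computation.

The eigenvalues $j^2+\vartheta^2k^2$, with integers $j,k\ge0$, are distinct. The group $O(2)\times O(2)$ acts irreducibly on each eigenspace. If $\chi_1,\chi_2$ are the curvatures of the factors, then $|\II(v,v)|^2=\chi_1^2v_1^4+\chi_2^2v_2^4$, so $B_\lambda(f,f)$ is a positive multiple of
\[
\int_\M\chi_1^2\big(5(\partial_1f)^2+(\partial_2f)^2\big)+\chi_2^2\big((\partial_1f)^2+5(\partial_2f)^2\big).
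\]
Products of sines and cosines diagonalize this form. Up to a common shift and factor, its eigenvalues are
\[
\pm2^{-j}(5j^2-\vartheta^2k^2)\pm2^{-k}\vartheta^2(5\vartheta^2k^2-j^2),
\]
where the first term is absent if $j=0$ and the second if $k=0$. They are distinct because $\vartheta$ is transcendental. Theorem \ref{thm:basis} gives the following.

\begin{cor}
On $\mathcal C\times\vartheta^{-1}\mathcal C$, training is transferable if and only if $nh_n^4\to\infty$. On the isometric torus $\mathbb S^1\times\vartheta^{-1}\mathbb S^1$ it is never transferable.
\end{cor}

\subsection{On convergence to a single continuum problem}

Read with one fixed basis $\Phi$, the summary theorem of \cite[Sec.~3]{TBI} would give $\hat y_n\to\hat y(\Phi)$ almost surely on every manifold. By Theorem \ref{thm:basis}(i), this fails for suitable data on the torus $\mathbb S^1\times\mathbb S^1$ used in their experiments. The step that needs a hypothesis is in the last lemma of \cite[Sec.~5.2]{TBI}, where the sum \eqref{eq:conv} is rewritten in a different eigenbasis. That step is valid when the spectrum is simple, and then (c) holds automatically. In general, Lemma \ref{lem:cont} gives convergence of the outputs along subsequences, with a basis depending on the sample and the subsequence. We make no claim about the particular data sets used in \cite{TBI}.

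\subsection{On the growth of the spectral window}

By Proposition \ref{prop:known}(i), eigenvalues are approximated up to index $o(h_n^{-m})$, which for small radii is $n$ divided by a power of $\log n$. The eigenvector windows constructed in \cite[Sec.~3.2]{TBI} are far smaller. Theorem \ref{thm:window} shows that part of this difference is unavoidable. If $K(n)h_n^m\to0$ and the first $K(n)$ graph eigenvectors approach a deterministic basis uniformly in the index, up to signs, then $K(n)=o(\sqrt n)$. We do not know whether the exponent $1/2$ is optimal.

\section{Spectral approximations inside an eigenspace}\label{sec:spec}

\subsection{Lipschitz convergence of resolvents}

In polar coordinates $y=\exp_x(rv)$, the chord $|x-y|$ has $r$-derivative close to one for small $r$, and
\begin{equation}\label{eq:chord}
|x-y|=r-\tfrac1{24}|\II(v,v)|^2r^3+O(r^4),\qquad d\mu=(1+O(r^2))\,r^{m-1}dr\,dv .
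\end{equation}
Since $\eta$ is Lipschitz apart from a possible jump at $1$, it follows that
\begin{equation}\label{eq:kernel}
\int|\kappa(x',Ty)-\kappa(x,y)|\,d\mu(y)\le C\eps h^{-3}\qquad\text{if }d_\M(x,x')\le\eps .
\end{equation}
Likewise, in normal coordinates the measure $\kappa(x,\cdot)\mu$, which has mass $O(h^{-2})$, differs from its Euclidean counterpart by $O(1)$ in total variation.

Put $\Delta_hf(x)=2\int\kappa(x,y)(f(x)-f(y))\,d\mu(y)$. Let $f^{[j]}(x)$ be the supremum of $|\nabla^if|$ over $1\le i\le j$ and over the ball of radius $2h$ about $x$. Taylor's formula and \eqref{eq:kernel} give, pointwise on $\M$,
\begin{align}
|\Delta_hf-\Delta f|&\le Chf^{[3]},\label{eq:taylor}\\
|\Gamma_X(f,g)-\nabla f\cdot\nabla g|&\le C\frac\eps hf^{[1]}g^{[1]}+Ch\big(f^{[1]}g^{[2]}+f^{[2]}g^{[1]}\big).\label{eq:gamma}
\end{align}
For a graph signal $w$, let
\[
[w]=h^{-1}\max\{|w(x_i)-w(x_j)|:d_\M(x_i,x_j)\le2h\}.
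\]

\begin{lemma}\label{lem:lip}
Let $Z\subset\mathbb C$ be compact and disjoint from the spectrum of $\Delta$. If $X\in\Omega_n$, $z\in Z$, $\|U\|_{C^3}\le1$ and $(\Delta_X-z)u=(\Delta-z)U$ on $X$, then
\[
\max_X|u-U|+[u-U]=o(1),
\]
uniformly in these data. In particular, $\Delta_X-z$ is invertible for large $n$.
\end{lemma}

\begin{proof}
Suppose not. Passing to a subsequence and dividing $u,U$ by the left-hand side, we may assume that $w=u-U$ satisfies $\max|w|+[w]=1$, that $U$ is bounded in $C^3$, and that $z$ converges. Chaining along geodesics gives
\begin{equation}\label{eq:chain}
|\bar w(x)-\bar w(y)|\le C(h+d_\M(x,y)).
\end{equation}
The function
\[
J(x,y)=\kappa(Tx,Ty)\big(\bar u(x)-\bar u(y)\big)-\kappa(x,y)\big((\bar w+U)(x)-(\bar w+U)(y)\big)
\]
is antisymmetric and supported in $\{d_\M\le2h\}$. By \eqref{eq:kernel}, $\int|J(x,y)|\,d\mu(y)\le C\eps h^{-2}$. Evaluating the equation at $Tx$ and applying \eqref{eq:taylor} to $U$, we obtain
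\begin{equation}\label{eq:strong}
\Delta_h\bar w(x)=z\bar w(x)+O(h)-2\int J(x,y)\,d\mu(y).
\end{equation}
Test this against a smooth $\varphi$, and use the antisymmetry of $J$ and \eqref{eq:taylor}. For every constant $c$,
\begin{equation}\label{eq:weak}
\Big|\int\bar w\,(\Delta-z)\varphi\Big|\le Ch\int|\varphi|+C\frac\eps h\int\varphi^{[1]}+Ch\int|\bar w-c|\,\varphi^{[3]} .
\end{equation}

\emph{Step 1: the macroscopic limit.} By \eqref{eq:chain}, a subsequence of $\bar w$ converges uniformly. By \eqref{eq:weak}, the limit lies in the kernel of $\Delta-\lim z$, so it is zero. Thus $\max|w|\to0$ and $[w]\to1$.

\emph{Step 2: the microscopic limit.} Choose $p,q\in\M$ with $d_\M(p,q)\le3h$ and $|\bar w(p)-\bar w(q)|=h[w]$. Identify $T_p\M$ with $\R^m$ and put
\[
W_n(\xi)=h^{-1}\big(\bar w(\exp_p(h\xi))-\bar w(p)\big).
\]
Then $|W_n(\xi)|\le C(1+|\xi|)$. By \eqref{eq:strong}, $h\Delta_h\bar w\to0$ uniformly. Hence $W_n-\eta(|\cdot|)\star W_n\to0$ locally uniformly, where $\star$ is Euclidean convolution. The convolutions are locally equicontinuous, so a subsequence of $W_n$ converges locally uniformly to a continuous solution of $W=\eta(|\cdot|)\star W$.

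The Fourier transform of $\eta(|\cdot|)$ equals one only at the origin, so $W$ is a polynomial. It has linear growth and vanishes at $0$, so $W(\xi)=\omega\cdot\xi$ for some $\omega\in\mathbb C^m$. The choice of $p,q$ gives $\omega\ne0$.

\emph{Step 3: the slope vanishes.} Let $\mathsf p_t$ be the heat kernel. Up to a remainder that is $O(t)$ in $C^4$, it equals $(4\pi t)^{-m/2}e^{-d_\M(x,y)^2/4t}$ times a smooth function of $(t,x,y)$ that is supported near the diagonal and equals one at $(0,x,x)$; see \cite[Ch.~2]{BGV}. Fix $L\ge4$ and a unit vector $e\in\R^m$. Put $r=Lh$ and
\[
\varphi(y)=\int_{r^2}^1\partial_e\mathsf p_t(p,y)\,dt,\qquad\text{so that}\qquad\Delta\varphi=\partial_e\mathsf p_{r^2}(p,\cdot)-\partial_e\mathsf p_1(p,\cdot),
\]
where $\partial_e$ acts on the first variable. Then $|\nabla^j\varphi(y)|\le C(r+d_\M(p,y))^{1-m-j}$ for $0\le j\le3$, with $C$ independent of $L$. With $c=\bar w(p)$, the right-hand side of \eqref{eq:weak} is at most
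\[
Ch+C\frac\eps h\log\frac1h+C\frac hr=\frac CL+o(1).
\]
Since $\bar w\to0$ uniformly and $\partial_e\mathsf p_{r^2}(p,\cdot)$ has integral zero, we get
\[
\Big|\int(\bar w-\bar w(p))\,\partial_e\mathsf p_{r^2}(p,\cdot)\,d\mu\Big|\le\frac CL+o(1).
\]
After rescaling, dominated convergence shows that this integral tends to $\omega\cdot e$. Letting $L\to\infty$ gives $\omega=0$, a contradiction.

Invertibility follows by taking $U=0$ and scaling $u$.
\end{proof}

\subsection{The effective matrix}

Fix an eigenvalue $\lambda$, write $E=E(\lambda)$, and let $Z$ be a circle about $\lambda$ whose closed disc contains no other eigenvalue of $\Delta$. Let $\Pi$ be the spectral projection of $\Delta_X$ for the interior of $Z$. Define forms on $E$ by
\begin{gather*}
S_X(f,g)=\langle\Pi f,g\rangle_X,\qquad A_X(f,g)=\langle(\Delta_X-\lambda)\Pi f,g\rangle_X,\\
G_{n,\lambda}(f,g)=\frac1{\sqrt n}\sum_{i=1}^n\Big(Q_\lambda(f,g)(x_i)-\int Q_\lambda(f,g)\,d\mu\Big).
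\end{gather*}
The forms $S_X$ and $A_X$ are bounded uniformly over all clouds. By the central limit theorem, $(G_{n,\lambda})_\lambda\to(G_\lambda)_\lambda$ in law. Put $M_n=S_X^{-1/2}A_XS_X^{-1/2}$ when $S_X$ is invertible, and $M_n=0$ otherwise.

\begin{prop}\label{prop:matrix}
For large $n$ and $X\in\Omega_n$, the eigenvalues of $M_n$ are the numbers $\lambda_k^{(n)}-\lambda$ with $\lambda_k=\lambda$. There are corresponding orthonormal eigenvectors $e_k^{(n)}\in E$ with $\|\bar\phi_k^{(n)}-e_k^{(n)}\|=o(1)$. Moreover,
\begin{equation}\label{eq:expansion}
\sqrt n\,M_n=D_n+G_{n,\lambda}+o_P(1),
\end{equation}
where $D_n$ is deterministic, symmetric, and commutes with the rigid motions preserving $\M$.
\end{prop}

\begin{proof}
Fix $f,g\in E$. For $z\in Z$, Lemma \ref{lem:lip} compares $u=(\Delta_X-z)^{-1}f$ with $U=f/(\lambda-z)$. Writing $R_X(z)=\langle u,g\rangle_X$, we have
\begin{equation}\label{eq:contour}
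S_X(f,g)=-\frac1{2\pi i}\oint_ZR_X(z)\,dz,\qquad A_X(f,g)=-\frac1{2\pi i}\oint_Z(z-\lambda)R_X(z)\,dz .
\end{equation}
Contour integration gives $\max_X|\Pi f-f|=o(1)$, $S_X=\mathrm{Id}+o(1)$ and $A_X=o(1)$. By Proposition \ref{prop:known}(i), $\Pi$ has rank $\dim E$. Thus $f\mapsto\Pi S_X^{-1/2}f$ is an isometry of $E$ onto the range of $\Pi$, and it conjugates $M_n$ to $\Delta_X-\lambda$. This proves the first two assertions.

Now let $X,X'\in\Omega_n$ differ in a single point, which is $x$ in $X$ and $x'$ in $X'$. Let $v=(\Delta_{X'}-z)^{-1}g$ and $V=g/(\lambda-z)$. Extend $u$ to $x'$ by $u(x')=U(x')+(u-U)(Tx')$, and extend $v$ to $x$ in the same way. Write $\delta$ for the value of a form on $X'$ minus its value on $X$. Testing the equation for $u$ against $v$, and that for $v$ against $u$, gives the exact identity
\[
R_{X'}(z)-R_X(z)=\delta\langle f,v\rangle+\delta\langle u,g\rangle+z\,\delta\langle u,v\rangle-\delta\cE(u,v).
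\]
Here $n\,\delta\cE(u,v)=2\Gamma_{X'}(u,v)(x')-2\Gamma_X(u,v)(x)$. By Lemma \ref{lem:lip}, the functions $u-U$ and $v-V$ are $o(1)$, and their increments along the edges of either graph are $o(h)$. With \eqref{eq:gamma} we obtain
\[
n\big(R_{X'}(z)-R_X(z)\big)=\Big[\frac{fg}{\lambda-z}-\frac{Q_\lambda(f,g)}{(\lambda-z)^2}\Big]_x^{x'}+o(1).
\]
By \eqref{eq:contour}, the exchange therefore alters $S_X$ by $O(1/n)$ and alters $A_X-n^{-1/2}G_{n,\lambda}$ by $o(1/n)$.

Both quantities are bounded, and $\mathbb P(X\notin\Omega_n)\le Cn^{-3}$. The Efron--Stein inequality \cite{ES} now gives
\[
S_X=\E S_X+O_P(n^{-1/2}),\qquad A_X=\E A_X+n^{-1/2}G_{n,\lambda}+o_P(n^{-1/2}).
\]
Since $\E S_X\to\mathrm{Id}$ and $\E A_X\to0$, we get \eqref{eq:expansion} with
\[
D_n=\sqrt n\,(\E S_X)^{-1/2}(\E A_X)(\E S_X)^{-1/2}.
\]
A rigid motion preserving $\M$ preserves both $\kappa$ and the law of $X$. It therefore commutes with $\E S_X$ and $\E A_X$.
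\end{proof}

We write $\Phi_n=(e_k^{(n)})_k\in\mathfrak B$. In any eigenspace to which the proposition does not yet apply, we insert a fixed orthonormal basis.

To isolate the effect of the embedding without computing $D_n$, we compare with the intrinsic graph on the same points.

\begin{prop}\label{prop:extrinsic}
There are deterministic symmetric operators $D_n^\geo$, commuting with all isometries of $\M$, such that
\[
\sqrt n\,M_n=D_n^\geo+\sqrt n\,h^2\big(B_\lambda+o_P(1)\big)+G_{n,\lambda}+o_P(1).
\]
\end{prop}

\begin{proof}
Let the superscript $\geo$ indicate that $|x-y|$ is replaced by $d_\M(x,y)$ in $\kappa$. The proofs of Lemma \ref{lem:lip} and of \eqref{eq:expansion} apply unchanged. They give $\sqrt nM_n^\geo=D_n^\geo+G_{n,\lambda}+o_P(1)$, with the stated invariance.

We have $\kappa\ge\kappa^\geo$, and $\int(\kappa-\kappa^\geo)(x,y)\,d\mu(y)=O(1)$ by \eqref{eq:chord}. Hence
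\[
Y=\frac{h^2}{n^2}\sum_{i\neq j}(\kappa-\kappa^\geo)(x_i,x_j)=O_P(h^2).
\]
Put $\mathcal D=\cE_X-\cE_X^\geo$, so that $|\mathcal D(f,g)|\le CY$ for fixed $f,g\in E$. The resolvent identity and Lemma \ref{lem:lip} give
\[
R_X(z)-R_X^\geo(z)=-\mathcal D\big((\Delta_X-z)^{-1}f,(\Delta_X^\geo-z)^{-1}g\big)=-\frac{\mathcal D(f,g)}{(\lambda-z)^2}+o(1)Y .
\]
By \eqref{eq:contour}, it follows that $M_n-M_n^\geo=\mathcal D|_E+o_P(h^2)$.

Up to the factor $1-1/n$, the variable $\mathcal D(f,g)$ is a $U$-statistic with kernel
\[
\mathsf k(x,y)=(\kappa-\kappa^\geo)(x,y)\,(f(x)-f(y))(g(x)-g(y)).
\]
Since $|\mathsf k|\le Ch^{-m}$ and $\int|\mathsf k(x,y)|\,d\mu(y)\le Ch^2$, its variance is at most $C(h^4/n+h^{2-m}/n^2)=o(1/n)$.

To find its mean, write $\eta(s)=\pi([s,1])$ for almost every $s$, with $\pi$ a finite positive measure. In the direction $v$, the condition $|x-y|\le sh<d_\M(x,y)$ describes an interval of radii that starts at $sh$ and has length $\frac1{24}|\II(v,v)|^2(sh)^3+O(h^4)$. Therefore
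\[
\int\mathsf k(x,y)\,d\mu(y)=\frac{h^2}{24\sigma_\eta}\int s^{m+4}d\pi(s)\int_{S_x}|\II(v,v)|^2df(v)\,dg(v)\,dv+O(h^3).
\]
As $\int s^{m+4}d\pi=(m+4)\int_0^1\eta(s)s^{m+3}ds$, the mean is $h^2B_\lambda(f,g)+o(h^2)$.
\end{proof}

\subsection{Sampling couples every pair of eigenfunctions}

\begin{lemma}\label{lem:product}
Let $\lambda>0$, let $f,g$ be smooth and real, and put $r_f=(\Delta-\lambda)f$ and $r_g=(\Delta-\lambda)g$. If $\omega>0$ is Lipschitz with $|\nabla\omega|\le\frac12\sqrt\lambda\,\omega$, then
\[
\lambda\int\omega f^2g^2\le10\int\omega|fg|\big(|Q_\lambda(f,g)|+|fr_g|+|gr_f|\big).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $N$ and the integral on the right $Y$. Put $I_1=\int\omega f^2|\nabla g|^2$ and $I_2=\int\omega g^2|\nabla f|^2$. Multiply
\[
\operatorname{div}(f^2\nabla g)=fQ_\lambda(f,g)-f^2r_g
\]
by $\omega g$ and integrate by parts. This gives
\[
I_1\le Y+\tfrac12\sqrt{NI_1}\le Y+\tfrac12I_1+\tfrac18N,
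\]
so $I_1\le2Y+N/4$. The same bound holds for $I_2$. Finally,
\[
N=\int\omega fg\,\big(2\nabla f\cdot\nabla g-Q_\lambda(f,g)\big)\le I_1+I_2+Y\le5Y+N/2.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:simple}
For orthonormal $f,g\in E(\lambda)$, the Gaussian variable $G_\lambda(f,g)$ has positive variance. For every deterministic symmetric $D$, the operator $D+G_\lambda$ has almost surely simple spectrum.
\end{cor}

\begin{proof}
If such $f,g$ exist, then $\lambda>0$. We have $\int Q_\lambda(f,g)=\lambda\langle f,g\rangle=0$, so the variance is $\|Q_\lambda(f,g)\|^2$. Lemma \ref{lem:product} with $\omega=1$ gives $\|Q_\lambda(f,g)\|\ge\lambda\|fg\|/10>0$.

The support of $G_\lambda$ is a linear space $\mathcal V$, on which its law has a density. Choose $N\in D+\mathcal V$ with the largest number of distinct eigenvalues. Suppose that an eigenspace of $N$ contains an orthonormal pair $f,g$. Some $V\in\mathcal V$ has $V(f,g)\ne0$, so the compression of $V$ to that eigenspace is not scalar. By first-order perturbation theory, $N+tV$ has more distinct eigenvalues for small $t\ne0$, a contradiction. Thus the discriminant is a nonzero polynomial on $D+\mathcal V$, and its zero set is null.
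\end{proof}

\section{Dependence of the training on the eigenbasis}\label{sec:train}

The first lemma adapts the convergence of neural responses in \cite{TBI} to a moving basis.

\begin{lemma}\label{lem:cont}
For every data set, $\hat y$ is continuous on $\mathfrak B$ and takes the same value on equivalent bases. Moreover, $\hat y_n-\hat y(\Phi_n)=o(1)$ on $\Omega_n$.
\end{lemma}

\begin{proof}
Equivalent bases give the same family of operators $\{b*_\Phi\cdot:\|b\|\le1\}$, and hence the same outputs. By compactness, it suffices for the other claims to consider sequences along which $\Phi_n\to\Phi$. Then $\bar\phi_k^{(n)}\to\phi_k$ and $\lambda_k^{(n)}\to\lambda_k$ for each $k$.

Parametrize $\Theta_n$ by three sequences $s,s',s''$ in the unit ball of $\ell^2$. Namely, put
\[
a_n=\sum_{k\le K(n)}\Big(1+\sqrt{\lambda_k^{(n)}}\Big)^{-\alpha}s_k\phi_k^{(n)},\qquad b_n=\sum_{k\le K(n)}s_k'\phi_k^{(n)},
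\]
and build $c_n$ from $s''$ as $a_n$ is built from $s$. Parametrize $\Theta$ in the same way. Then $\bar a_n\to a$, $\bar c_n\to c$ and $\overline{b_n*_n\mathcal P_nu}\to b*_\Phi u$ in $L^2$, uniformly in $(s,s',s'')$. Indeed, the first $N$ terms of each expansion converge uniformly. The squared norms of the tails are bounded by
\[
\Big(1+\sqrt{\lambda_N^{(n)}}\Big)^{-2\alpha}\qquad\text{and}\qquad\|\mathcal P_nu\|_X^2-\sum_{k\le N}\langle\mathcal P_nu,\phi_k^{(n)}\rangle_X^2 ,
\]
whose limits as $n\to\infty$ tend to zero as $N\to\infty$.

Extension by $T$ commutes with $\sigma$, so the responses converge uniformly, and $H_n\to H_\Phi$ locally uniformly. Limits of points of $\{H_n\le l\zeta/2\}$ therefore lie in $\{H_\Phi\le l\zeta/2\}$. Conversely, if $q$ lies in the latter set and $0<t<1$, then $tq$ lies in the former for large $n$. Hence the projections in \eqref{eq:moreau} converge, and $\hat y_n\to\hat y(\Phi)$. The same argument, applied to any convergent sequence in $\mathfrak B$, proves the continuity of $\hat y$.
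\end{proof}

\begin{prop}[Training determines the basis]\label{prop:rigid}
If $\hat y(\Phi)=\hat y(\Phi')$ for all data sets with two smooth signals, then $\Phi$ and $\Phi'$ are equivalent.
\end{prop}

\begin{proof}
By \eqref{eq:moreau}, $\hat y(\Phi)=0$ exactly when $H_\Phi(y)\le l\zeta/2$. Varying the labels shows that $H_\Phi=H_{\Phi'}$ for all pairs of smooth signals, and by density for all pairs in $L^2$. Consequently the function
\[
N_\Phi(u)=\sup_{v\in L^2,\ t>0,\ \theta\in\Theta}\frac{\psi_\Phi(v+tu,\theta)-\psi_\Phi(v,\theta)}t
\]
coincides with $N_{\Phi'}$. We show that it determines the basis.

\emph{Step 1: a formula for $N_\Phi$.} Let $[s-s',s+s']$ be the smallest closed interval containing $\sigma'$ almost everywhere. Since $\sigma$ is not affine, $s'>0$. Put
\[
F(a,g)=s\int ag+s'\int|ag|,\qquad\varrho(g)=\max_{a\in B_{H^\alpha}}F(a,g).
\]
Then $\varrho$ is a continuous seminorm on $L^2$, and the choices $a=\pm1$ give $\varrho(g)\ge s'\int|g|$. We claim that
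\begin{equation}\label{eq:N}
N_\Phi(u)=\sup_{\|b\|\le1}\varrho(b*_\Phi u).
\end{equation}
The inequality $\le$ holds because all difference quotients of $\sigma$ lie in $[s-s',s+s']$.

For the converse, it suffices by density to treat $b$ with no vanishing coefficient. Then $\{b*_\Phi v:v\in L^2\}$ is dense in $L^2$. With $c=0$ and $g=b*_\Phi u$, we obtain
\[
N_\Phi(u)\ge\frac1t\int a\,\big(\sigma(w+tg)-\sigma(w)\big)\qquad\text{for all }w\in L^2,\ t>0 .
\]
Choose points $w_\pm\in\R$ at which $\sigma$ is differentiable, with derivative arbitrarily close to $s\pm s'$. Take $w=w_+$ on $\{ag>0\}$ and $w=w_-$ elsewhere, and let $t\to0$. This proves \eqref{eq:N}.

\emph{Step 2: the maximizers of $N_\Phi$.} Let $V$ be spanned by vectors $\phi_k$, $k\in J$, from one eigenspace. We claim that every maximizer of $N_\Phi$ on the unit sphere of $V$ is one of the $\pm\phi_k$.

Let $\varrho_0=\max_{k\in J}\varrho(\phi_k)>0$. If $u\in V$ is a unit vector and $\|b\|\le1$, then $g=b*_\Phi u=\sum_{k\in J}g_k\phi_k$ satisfies $\sum|g_k|\le1$. Hence, for $a\in B_{H^\alpha}$,
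\begin{equation}\label{eq:triangle}
F(a,g)\le\sum_kF(a,g_k\phi_k)\le\varrho_0\sum_k|g_k|\le\varrho_0 .
\end{equation}
Since $N_\Phi(\phi_k)=\varrho(\phi_k)$, the maximum is $\varrho_0$. Let $u$ be a maximizer. By compactness there are $a,b$ with $F(a,g)=\varrho_0$, and then equality holds throughout \eqref{eq:triangle}.

We first show that $a\ne0$ almost everywhere. For $t>0$, the parallelogram law gives
\begin{align*}
2\varrho_0+2s't\int_{\{a=0\}}|g|&\le F(a+t,g)+F(a-t,g)\\
&\le\varrho_0\big(\|a+t\|_{H^\alpha}+\|a-t\|_{H^\alpha}\big)\le2\varrho_0\sqrt{1+t^2}.
\end{align*}
Letting $t\to0$ yields $\int_{\{a=0\}}|g|=0$. Since $g$ is a nonzero eigenfunction, $\{a=0\}$ is null.

The first equality in \eqref{eq:triangle} now says that $|\sum g_k\phi_k|=\sum|g_k\phi_k|$ almost everywhere. Thus $g_jg_k\phi_j\phi_k\ge0$ for $j\ne k$. But $\phi_j\phi_k$ has integral zero and is nonzero almost everywhere, so $g_jg_k=0$. Only one coefficient $g_k$ remains, and it has modulus one. This forces $u=\pm\phi_k$.

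\emph{Step 3: conclusion.} Apply Step 2 to $V=E(\lambda)$ and to both bases. A maximizer of $N_\Phi=N_{\Phi'}$ belongs, up to sign, to both. Its orthogonal complement in $V$ is again spanned by vectors of either basis, so we conclude by induction on the dimension.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The gap criterion}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For an eigenvalue $\lambda$, let $d_j^{(n)}$ and $b_j^{(n)}$ be the ordered eigenvalues and orthonormal eigenvectors of $D_n$, indexed by the $j$ with $\lambda_j=\lambda$. By \eqref{eq:expansion} and Weyl's inequality,
\begin{equation}\label{eq:weyl}
\sqrt n\,(\lambda_j^{(n)}-\lambda)=d_j^{(n)}+O_P(1).
\end{equation}

(c)$\Rightarrow$(b). By \eqref{eq:weyl}, all gaps of $D_n$ diverge. Since $\sqrt nM_n-D_n=O_P(1)$, the Davis--Kahan theorem gives $e_j^{(n)}=\pm b_j^{(n)}+o_P(1)$. The vectors $b_j^{(n)}$ are deterministic, so $j$ is reproducible.

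(b)$\Rightarrow$(a). After a change of signs, the distance between $\Phi_n(X)$ and $\Phi_n(X')$ tends to zero in probability. Apply Lemma \ref{lem:cont} and the uniform continuity of $\hat y$ on $\mathfrak B$.

(a)$\Rightarrow$(c). Suppose that (c) fails for $k$. Then $\lambda_k=\lambda_{k+1}=:\lambda$, and $d_{k+1}^{(n)}-d_k^{(n)}$ is bounded along a subsequence. The variables $\nu_n=\sqrt n(\lambda_k^{(n)}-\lambda)-d_k^{(n)}$ are tight. Along a further subsequence,
\[
b_j^{(n)}\to b_j,\qquad d_j^{(n)}-d_k^{(n)}\to d_j\in[-\infty,\infty],\qquad(\Phi_n,G_{n,\lambda},\nu_n)\to(\Phi,G_\lambda,\nu)\ \text{in law}.
\]
Let $V$ be the span of the $b_j$ with $d_j$ finite, and define $D$ on $V$ by $Db_j=d_jb_j$. Then $\dim V\ge2$. The eigenvalue equation for $e_k^{(n)}$ reads
\[
\big(d_j^{(n)}-d_k^{(n)}-\nu_n\big)\langle e_k^{(n)},b_j^{(n)}\rangle+G_{n,\lambda}(e_k^{(n)},b_j^{(n)})=o_P(1).
\]
In the limit, almost surely, $\phi_k\in V$ and
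\[
\langle(D-\nu)\phi_k,g\rangle+G_\lambda(\phi_k,g)=0\qquad\text{for all }g\in V .
\]
Given a deterministic unit vector $f\in V$, choose a unit vector $g\in V$ orthogonal to it. On the event $\{\phi_k=f\}$ we have $G_\lambda(f,g)=-\langle Df,g\rangle$. This has probability zero by Corollary \ref{cor:simple}, so the law of $\phi_k$ has no atoms.

Within one equivalence class of bases, the $k$-th vector takes finitely many values. The support of the law of $\Phi$ therefore contains two inequivalent bases. By Proposition \ref{prop:rigid}, some data set with two smooth signals separates them. Since $\hat y$ is continuous, $\hat y(\Phi)$ is not almost surely constant. Along our subsequence, $\hat y_n(X)-\hat y_n(X')$ converges in law to the difference of two independent copies of $\hat y(\Phi)$. Hence (a) fails.
\end{proof}

\subsection{The selected basis}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
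(i) Eigenfunctions separate points, so $\gamma^2$ acts nontrivially on some eigenspace. An orthogonal map that commutes with a symmetric matrix with simple spectrum is an involution. Hence $D_n^\geo$ has a repeated eigenvalue on that eigenspace. If $nh^4$ is bounded along a subsequence, Proposition \ref{prop:extrinsic} gives $\sqrt nM_n=D_n^\geo+O_P(1)$ there. Thus Theorem \ref{thm:gap}(c) fails for some index of the block. If $\gamma$ extends to a rigid motion, use $D_n$ and \eqref{eq:expansion} instead.

(ii) By irreducibility, $D_n^\geo$ is a multiple of the identity. The operators $\sqrt nM_n-D_n^\geo$ have the same ordered eigenvectors as $M_n$, and they converge in law to $\tau B_\lambda+G_\lambda$, jointly in $\lambda$. The limits have simple spectrum by Corollary \ref{cor:simple}, and eigenlines are continuous at such operators. Hence $\Phi_n\to\Phi$ in law modulo signs. Proposition \ref{prop:matrix} and Lemma \ref{lem:cont} give the claims. If the rigid motions act irreducibly, then $D_n$ is scalar, and \eqref{eq:expansion} gives the same conclusion with $\tau=0$.

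(iii) Here $(\sqrt nM_n-D_n^\geo)/(\sqrt n\,h^2)\to B_\lambda$ in probability, and the same argument applies.
\end{proof}

\subsection{The spectral window}

In this subsection $\lambda\ge\lambda_2$ depends on $n$ and satisfies $h^2\lambda\to0$. Let $V_\Lambda$ be the sum of the eigenspaces of $\Delta$ with eigenvalue at most $\Lambda$, and let $P_\Lambda$ be the orthogonal projection onto it. A \emph{quasimode} is a sequence $f\in V_{2\lambda}$, bounded in $L^2$, with $\|(\Delta-\lambda)f\|=o(\lambda)$. We use the envelope
\[
f^*(x)=\sup_{y\in\M}e^{-\sqrt\lambda\,d_\M(x,y)/2}\sum_{j=0}^2\lambda^{-j}|\nabla^jf(y)|^2 .
\]

\begin{lemma}\label{lem:quasi}\leavevmode
\begin{enumerate}
\item[(i)] For fixed $L$ and $f,g\in V_{L\lambda}$ we have $\int f^*\le C_L\|f\|^2$ and, on $\Omega_n$,
\begin{gather}
|\Gamma_X(f,g)-\nabla f\cdot\nabla g|\le o(\lambda)(f^*+g^*),\label{eq:envelope}\\
\|\bar f-f\|=o(1)\|f\|,\qquad\cE_X(f)=\|\nabla f\|^2+o(\lambda)\|f\|^2.\label{eq:band}
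\end{gather}
\item[(ii)] If $\lambda^{m/2}=O(\sqrt n)$, every quasimode satisfies $\|f\|_\infty^2+\lambda^{-1}\|\nabla f\|_\infty^2=o(\sqrt n)$.
\item[(iii)] If $f_1,f_2$ are quasimodes whose norms tend to one, and $Q_{ab}=Q_\lambda(f_a,f_b)$, then
\[
\liminf_{n\to\infty}\lambda^{-1}\big(\|Q_{12}\|_{L^1}+\|Q_{11}-Q_{22}\|_{L^1}\big)>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Xi=\sum_{j=0}^{m+2}\lambda^{-j}|\nabla^jf|^2$. Elliptic regularity gives $\int\Xi\le C_L\|f\|^2$. The Sobolev inequality on balls of radius $c\lambda^{-1/2}$ gives
\[
f^*(x)\le C\lambda^{m/2}\int e^{-\sqrt\lambda\,d_\M(x,y)/2}\,\Xi(y)\,d\mu(y).
\]
Integrating in $x$ proves the first bound. Since $h\sqrt\lambda\to0$, we have $f^{[j]}\le C\lambda^{j/2}\sqrt{f^*}$ for $j=1,2$. Thus \eqref{eq:envelope} follows from \eqref{eq:gamma}. In the same way, $f^*\circ T\le2f^*$ and
\[
|f\circ T-f|^2+\lambda^{-1}\big||\nabla f|^2\circ T-|\nabla f|^2\big|\le o(1)f^* .
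\]
As $\cE_X(f)=\int\Gamma_X(f,f)\circ T\,d\mu$, this proves \eqref{eq:band}.

(ii) H\"ormander's local Weyl law \cite{Hor} states that $\sum_{\lambda_j\le\Lambda}\phi_j(x)^2=c_m\Lambda^{m/2}+O(\Lambda^{(m-1)/2})$, uniformly in $x$. Fix a small $\delta>0$. The part of $f$ with $|\lambda_j-\lambda|>\delta\lambda$ has norm $o(1)$. Applying Cauchy--Schwarz separately to this part and to the remainder gives
\[
\|f\|_\infty^2\le C(\delta+o(1))\lambda^{m/2}+C\lambda^{(m-1)/2}.
\]
Since $\delta$ is arbitrary, $\|f\|_\infty^2=o(\sqrt n)$. The same holds for the quasimode $\lambda^{-1}\Delta f$. The local elliptic estimate $\|\nabla f\|_\infty\le C(\lambda^{1/2}\|f\|_\infty+\lambda^{-1/2}\|\Delta f\|_\infty)$ completes the proof.

(iii) The weight $\omega=1/(f_1^*+f_2^*)$ satisfies $|\nabla\omega|\le\frac12\sqrt\lambda\,\omega$, $\omega(f_1^2+f_2^2)\le1$ and $\int\omega^{-1}\le C$. Apply Lemma \ref{lem:product} to the pairs $(f_1,f_2)$ and $\big((f_1+f_2)/\sqrt2,(f_1-f_2)/\sqrt2\big)$, and add the results. This gives
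\[
\frac\lambda4\int\omega(f_1^2+f_2^2)^2\le5\|Q_{12}\|_{L^1}+\frac52\|Q_{11}-Q_{22}\|_{L^1}+o(\lambda).
\]
By Cauchy--Schwarz, the integral on the left is at least $(\|f_1\|^2+\|f_2\|^2)^2/\int\omega^{-1}$, which is bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:graphquasi}
Let $X\in\Omega_n$, and let $u$ be a unit eigenvector of $\Delta_X$ with eigenvalue $\nu=(1+o(1))\lambda$. Then $P_{2\lambda}\bar u$ is a quasimode at distance $o(1)$ from $\bar u$. If $f$ is any quasimode with $\|\bar u-f\|\to0$, then
\[
\|u-f\|_X^2+\lambda^{-1}\cE_X(u-f)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $L\ge2$ and let $g\in V_{L\lambda}$ be a unit vector. By Proposition \ref{prop:known}(ii) and \eqref{eq:band}, we have $\|I_Xg-g\|=o(1)$ and
\[
\|\nabla(I_Xg-g)\|^2=\|\nabla I_Xg\|^2-2\langle I_Xg,\Delta g\rangle+\|\nabla g\|^2=o(\lambda).
\]
The nonnegative quadratic form $(1+\delta_n)\cE_X(\cdot)-\|\nabla I_X\cdot\|^2$ is therefore $o(\lambda)$ at $g$, and it is $O(\lambda)$ at $u$. Its Cauchy--Schwarz inequality yields
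\[
\cE_X(u,g)=\langle\nabla I_Xu,\nabla g\rangle+o(\lambda)=\langle\bar u,\Delta g\rangle+o(\lambda).
\]
Also $\cE_X(u,g)=\nu\langle u,g\rangle_X=\lambda\langle\bar u,g\rangle+o(\lambda)$. These estimates are uniform in $g$, so $\|(\Delta-\lambda)P_{L\lambda}\bar u\|=o(\lambda)$. In particular, $\|(P_{L\lambda}-P_{2\lambda})\bar u\|=o(1)$. Moreover,
\[
\|\bar u-P_{L\lambda}\bar u\|\le(L\lambda)^{-1/2}\|\nabla I_Xu\|+o(1)\le L^{-1/2}+o(1).
\]
Letting $L\to\infty$ proves the first assertion. The second follows from \eqref{eq:band} and the identity $\cE_X(u-f)=\nu-2\nu\langle u,f\rangle_X+\cE_X(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Put $\lambda=\lambda_{k_n}$. Weyl's law gives $h^2\lambda\to0$ and $\lambda^{m/2}=O(\sqrt n)$. Denote the graph eigenpairs of indices $k_n$ and $k_n+1$ by $(\nu_1,u_1)$ and $(\nu_2,u_2)$. Suppose that the first conclusion fails. Then, for some $C_0$ and along a subsequence, the event
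\[
\mathcal G_n=\{\nu_2-\nu_1\le C_0\lambda/\sqrt n\}
\]
has probability bounded away from zero. By Proposition \ref{prop:known}(i), both $\nu_1$ and $\nu_2$ are then $(1+o(1))\lambda$ on $\Omega_n$.

By reproducibility and Fubini's theorem, we can freeze the second sample at a suitable cloud in $\Omega_n$. Lemma \ref{lem:graphquasi} then provides deterministic, asymptotically orthonormal quasimodes $f_1,f_2$. With suitable signs of $u_a$, the errors $e_a=u_a-f_a$ satisfy
\begin{equation}\label{eq:errors}
\|e_a\|_X^2+\lambda^{-1}\cE_X(e_a)=o_P(1),\qquad a=1,2 .
\end{equation}

\emph{Step 1: resampling $O(\sqrt n)$ points.} Fix $t>0$, put $p=t/\sqrt n$, and let $w=w_n:\M\to[0,1]$ be deterministic and measurable. Given $X$, place each index $i$ in a set $\mathcal I$ independently, with probability $pw(x_i)$. Replace the points with indices in $\mathcal I$ by fresh samples from $\mu$, and call the resulting cloud $X'$.

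The points of $X'$ are independent with density $1+p(\int w-w)$. The likelihood ratio of $X'$ with respect to $\mu^{\otimes n}$ has second moment at most $(1+p^2)^n\le e^{t^2}$. Events whose probability vanishes for $X$ therefore have vanishing probability for $X'$. In particular, $X'\in\Omega_n$ with probability tending to one, and \eqref{eq:errors} holds for the eigenpairs $(\nu_a',u_a')$ of $X'$, with $e_a'=u_a'-f_a$.

Extend $e_a$ to the new points by $\bar e_a$. Extend $e_a'$ to the removed points in the same way, using the transport map of $X'$. This extends $u_a=f_a+e_a$ and $u_a'=f_a+e_a'$ to $X\cup X'$. Write again $\delta$ for the difference between $X'$ and $X$. The two eigenvalue equations give
\begin{equation}\label{eq:twocloud}
(\nu_b'-\nu_a)\langle u_a,u_b'\rangle_{X'}=\delta\cE(u_a,u_b')-\nu_a\,\delta\langle u_a,u_b'\rangle .
\end{equation}

\emph{Step 2: the errors are negligible.} Only terms involving an index of $\mathcal I$ contribute to the right-hand side of \eqref{eq:twocloud}. Let $\mathcal T(v)$ be the sum of all such terms in
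\[
\cE_X(v)+\cE_{X'}(v)+\lambda\|v\|_X^2+\lambda\|v\|_{X'}^2 .
\]
This is a nonnegative quadratic form. Put
\[
\mathcal F(g)=h^{-m-2}\iint_{d_\M(x,y)\le2h}|g(x)-g(y)|^2\,d\mu(x)\,d\mu(y).
\]
We have $\mathcal F(g)\le Ch^{-2}\|g\|^2$, and integration along geodesics gives $\mathcal F(g)\le C\|\nabla g\|^2$. Writing $\bar e=I_Xe+(\bar e-I_Xe)$, we deduce $\mathcal F(\bar e)\le C\cE_X(e)$ on $\Omega_n$.

Given $X$, the replacements are independent, and the $i$-th point is replaced by a point of $dy$ with probability at most $p\,\mu(dy)$. Therefore, on $\Omega_n$,
\[
\E[\mathcal T(e_a)\mid X]\le Cp\big(\cE_X(e_a)+\mathcal F(\bar e_a)+\lambda\|e_a\|_X^2\big)=o_P(p\lambda).
\]
Given $X'$, the replacements are again independent. The event that $i\in\mathcal I$ and $x_i\in dy$ then has probability at most $2p\,\mu(dy)$, so the same argument applies to $e_a'$. Also $\E\mathcal T(f_a)\le Cp(\mathcal F(f_a)+\lambda)\le Cp\lambda$. Altogether,
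\begin{equation}\label{eq:T}
\mathcal T(e_a)+\mathcal T(e_a')=o_P(p\lambda),\qquad\mathcal T(f_a)=O_P(p\lambda).
\end{equation}
In particular, $\|e_a\|_{X'}=o_P(1)$. Hence $\langle u_a,u_b'\rangle_{X'}=\mathbf 1_{a=b}+o_P(1)$.

\emph{Step 3: the main term.} By \eqref{eq:T} and Cauchy--Schwarz, we may replace $u_a,u_b',\nu_a$ by $f_a,f_b,\lambda$ on the right of \eqref{eq:twocloud}, at a cost of $o_P(p\lambda)$. Edges with both indices in $\mathcal I$ contribute $O_P(p^2\lambda)$. Thus
\[
\delta\cE(f_a,f_b)=\frac2n\sum_{i\in\mathcal I}\big(\Gamma_{X'}(f_a,f_b)(x_i')-\Gamma_X(f_a,f_b)(x_i)\big)+o_P(p\lambda).
\]
The sum $\frac1n\sum_{i\in\mathcal I}(f_a^*(x_i)+f_a^*(x_i'))$ has expectation $O(p)$. By \eqref{eq:envelope}, the right-hand side of \eqref{eq:twocloud} therefore equals
\[
\frac1n\sum_{i\in\mathcal I}\big(Q_{ab}(x_i')-Q_{ab}(x_i)\big)+o_P(p\lambda),\qquad Q_{ab}=Q_\lambda(f_a,f_b).
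\]
This is an average of $n$ independent terms. Its mean is $p\lambda\beta_{ab}$, where
\[
\beta_{ab}=\frac1\lambda\Big(\int w\int Q_{ab}-\int wQ_{ab}\Big)=O(1).
\]
Its variance is at most $4pn^{-1}\|Q_{ab}\|_\infty\|Q_{ab}\|_{L^1}$, which is $o(p^2\lambda^2)$ by Lemma \ref{lem:quasi}(ii). We have shown that
\begin{equation}\label{eq:response}
(\nu_b'-\nu_a)\big(\mathbf 1_{a=b}+o_P(1)\big)=p\lambda\big(\beta_{ab}+o_P(1)\big).
\end{equation}

\emph{Step 4: the contradiction.} Taking $a=b$ gives $\nu_a'-\nu_a=p\lambda(\beta_{aa}+o_P(1))$. On $\mathcal G_n$ we therefore have $\nu_2'-\nu_1=O_P(p\lambda)$. The numbers $\beta_{ab}$ are deterministic, and the probability of $\mathcal G_n$ does not vanish. Hence \eqref{eq:response} with $(a,b)=(1,2)$ and the inequality $\nu_2'\ge\nu_1'$ give, respectively,
\[
\beta_{12}\to0\qquad\text{and}\qquad\limsup_{n\to\infty}(\beta_{11}-\beta_{22})\le C_0/t .
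\]
These relations hold for every $t>0$ and every sequence $w_n$.

Both $Q_{12}$ and $Q_{11}-Q_{22}$ have integral $o(\lambda)$. The choice $w=\mathbf 1_{\{Q_{12}<0\}}$ thus gives $\|Q_{12}\|_{L^1}=o(\lambda)$. The choice $w=\mathbf 1_{\{Q_{11}<Q_{22}\}}$, followed by $t\to\infty$, gives $\|Q_{11}-Q_{22}\|_{L^1}=o(\lambda)$. This contradicts Lemma \ref{lem:quasi}(iii), and proves the first assertion. The proof applies along any subsequence of $n$.

\emph{Step 5: the window.} Suppose that $K(n)\ge2N$ along a subsequence, where $N=\lfloor c\sqrt n\rfloor$ and $c>0$. By Proposition \ref{prop:known}(i) and Weyl's law, on $\Omega_n$,
\[
\sum_{k=N}^{2N-1}\Big(\frac{\lambda^{(n)}_{k+1}}{\lambda^{(n)}_k}-1\Big)\le\frac{\lambda^{(n)}_{2N}}{\lambda^{(n)}_N}\le C .
\]
Hence some deterministic $k_n\in[N,2N)$ satisfies $\E\big[\mathbf 1_{\Omega_n}(\lambda^{(n)}_{k_n+1}/\lambda^{(n)}_{k_n}-1)\big]\le C/N$. By Markov's inequality, this contradicts the first assertion.
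\end{proof}

\section{Outlook}

Theorem \ref{thm:gap} shows that $n^{-1/2}$ is the exact resolution for gaps of fixed index. A converse to Theorem \ref{thm:window} would require fluctuation estimates that are uniform in the index, together with lower bounds on the gaps of a given manifold. It also remains to describe the selected basis when multiplicities are accidental. In that case the gap criterion still applies, but $D_n^\geo$ need not be scalar.

The criterion suggests an architecture between free spectral filters and regular functions of the Laplacian. One could tie filter coefficients together only across graph eigenvalues that are not resolved at scale $n^{-1/2}$. Whether such a data-dependent rule restores transferability on every manifold is a natural next question.

\end{document}
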